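# Finding Is Enough for Counting: What Can Dummy Tuples Hide in a Boolean Hidden Database?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The owner of a hidden database can insert dummy tuples to slow down bots that infer aggregates through its search form. We give matching bounds on what this achieves, for each Boolean database separately. The bounds match up to factors polynomial in the number of attributes n and the page size k, provided the dummy budget is at least a 1/poly(n) fraction of the table.

Call a group of tuples *u-invisible* if a random narrow query touches it with probability below 1/u, and let a be the size of the largest such group. We give one attack that works against every choice of dummies and every ranking. It issues u·poly(n, k, 1/η) queries and then estimates any COUNT with relative error η plus additive error O(a). The attacker is assumed to recognize a dummy once it is displayed; otherwise r dummies add O(r) to the error.

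Conversely, data-independent dummies that are ranked first hide a u-invisible group for Ω(u/k) queries from every attacker who does not know where the group lies. We obtain matching bounds of the same kind for drawing many near-uniform samples.

## 1. INTRODUCTION

A hidden database shows its contents only through a form that returns the top k matches of a search. Dasgupta, Zhang, Das and Chaudhuri [DZDC09] observed that its owner may want every tuple to be searchable and still want the aggregates kept private. They proposed inserting dummy tuples, so that the queries useful to a sampler overflow. How well this can work depends on the data, as two examples show.

**Example 1:** A used-car dealer's stock is scattered over all combinations of features. A competitor issues random searches, narrow enough to match about one listing each. The results form a fair sample, and doubling the table with dummies only doubles the competitor's work.

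**Example 2:** A wholesaler holds a large batch of one model, in every combination of its optional features. Narrow searches rarely touch the batch, and dummies can fill the results of the broad ones. A competitor who does not know the model may never notice it.

Most tables lie between these extremes. They contain clusters of many sizes and shapes, which also conceal one another. The guarantee in [DZDC09] does not distinguish such cases. It certifies a cost of at most O(n) queries per sample, for samplers that draw from non-overflowing queries.

**Technical Challenge:** *Given a database and a number of dummy tuples, determine how much protection the best defense gives against the best attack.*

There is one evident way to protect an aggregate: keep the attacker from finding any tuple of some large group. One would expect further ways, since seeing one member of a group says little about its size. Our main result is that, up to polynomial factors, there are none. Once random queries can touch every large group, the attacker can count all of them.

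**Our Approach:** The attack runs a random walk on the tuples. In one step it picks a query matching the current tuple and jumps j places along that query's sorted selection, with probability proportional to 1/j². Under this law a step is cheap on average, however large the selection is. The law also lets the walk leave a group at a rate governed by how often queries touch the group, however many of its tuples each query selects. Our algorithm SPLIT-SAMPLER runs weighted particles along this walk and repeatedly splits them, so that one run serves aggregates of all sizes.

**Summary of Contributions:**

* For any query distribution known to the attacker, we estimate every COUNT up to a relative error and twice the size of the largest u-invisible group. The cost is linear in u and in the mean number of tuples a query selects (Theorem 4.1).
* We bound the cost of drawing many near-uniform samples in the same terms (Theorem 4.2).
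* We show that both bounds are tight for every database, when the position of one group is unknown and the owner may rank dummies first (Theorem 4.3). With m real tuples and r dummies, the gap is poly(n, k, 1/η)·(1 + m/r). The matching defense does not look at the data.

Section 2 fixes the model and Section 3 develops the attack and the defense. Section 4 contains the algorithm and the main theorems. Case studies, related work and final remarks follow in Sections 5–7. The results are theoretical, and we report no experiments.

## 2. PRELIMINARIES

### 2.1 Hidden Databases

The real tuples form a set D ⊆ {0,1}ⁿ of size m. A *search query* Q fixes the values of some attributes, and we identify it with the corresponding subcube. The interface serves a set T with D ⊆ T ⊆ {0,1}ⁿ. It displays the top k tuples of T ∩ Q under some ranking. It also reports whether T ∩ Q is empty (*underflow*) or has more than k tuples (*overflow*).

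For functions on D we write ⟨f, g⟩ = Σₓ f(x)g(x) and |f| = Σₓ |f(x)|.

### 2.2 Privacy Requirements

An *aggregate* is the sum |g| of a function g: D → [0,1]. This covers COUNT under any selection condition, and SUM of a nonnegative measure after scaling. The attacker first issues its queries and is then asked for an aggregate. We measure protection by the expected absolute error.

The attacker may also want a sample. It may output only tuples that the interface has displayed.

**Definition 2.1:** A *(β, η)-sample* is a random multiset of real tuples with the following law. There is a random function ρ ≥ 0 with E|ρ(x) − 1| ≤ η for every x ∈ D. Given ρ, the multiplicities of the tuples are independent Poisson variables with means βρ(x).

For η = 0 this is a uniform sample with replacement, of expected size βm. Throughout, 2⁻ⁿ ≤ β ≤ 1, and the accuracy parameter of our algorithms satisfies 2⁻ⁿ ≤ η ≤ 1/2.

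### 2.3 Attack: Cost and Visibility

The cost of an attack is its expected number of queries. A *workload* W is a probability distribution on queries that the attacker knows. Its *mean selection size* is K = E|T ∩ Q| for Q drawn from W.

**Definition 2.2 (Visibility):** The *visibility* of a group A ⊆ {0,1}ⁿ is vis(A) = Pr[Q ∩ A ≠ ∅] for Q drawn from W. The group is *u-invisible* if vis(A) < 1/u. We put

a(D, u) = max { |A| : A ⊆ D is u-invisible },

U(D, β) = max { min(1, β|A|) / vis(A) : ∅ ≠ A ⊆ D }.

The *blind workload* Wₜ picks t attributes at random and gives them random values. It needs no knowledge of the data, and it has K = |T|/2ᵗ.

### 2.4 Defense: Dummy Insertion

The owner chooses at most r dummies T ∖ D and the ranking. As in [DZDC09], each displayed tuple carries a flag saying whether it is real.

We let the attacker read the flags. This separates the delay caused by dummies from the noise they add to counts. An attacker who cannot read the flags treats all of T as real, and Section 4.2 gives the resulting error.

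### 2.5 Problem Definition

No defense helps against an attacker who already knows D, so a bound for an individual database must leave something unknown. We leave unknown only the presence and position of one group.

A *symmetry* π permutes the attributes and complements some of them. The *relatives* of D are the databases D ∖ A and (D ∖ A) ∪ π(A), over all A ⊆ D and all symmetries π. They include D itself.

**Problem:** Given D and r, determine the estimation error and the sampling cost that the best defense can force on the relatives of D.

## 3. SAMPLING ATTACK AND DEFENSE

### 3.1 Stepping Through a Selection

Our attack never uses the ranking. It relies on the following standard operation, which we call a *step*.

**Lemma 3.1:** *Given Q and x ∈ T ∩ Q, the lexicographic successor of x in T ∩ Q can be displayed, or shown not to exist, with at most 2n + 1 queries. The same holds for the predecessor, the first tuple and the last tuple.*

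*Proof.* The points of Q after x form at most n consecutive subcubes. Test them in order until one does not underflow. Then fix its free attributes one by one, choosing 0 whenever this leaves it nonempty. A final query fixing all attributes displays the tuple and its flag. The other cases are similar. ∎

### 3.2 Single-Sample Attack: A Walk with Long Jumps

For each query Q, number the tuples of D ∩ Q as 1, 2, … in lexicographic order. Let R = 3·2ⁿ. Put κ(j) = 1/j² for 1 ≤ |j| ≤ R, and κ(j) = 0 otherwise.

**Moves.** A *particle* sits on a real tuple x and moves in continuous time. For every Q containing x and every j, it jumps j places along the list D ∩ Q at rate W(Q)κ(j). If the jump leaves the list, the particle dies.

The generator L of this walk is a symmetric matrix indexed by D. Hence P_τ = e^{τL} is symmetric and nonnegative, with row sums at most 1. In particular, P_τ increases neither the maximum nor the sum of a nonnegative function.

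For f on D, let f_Q: ℤ → ℝ list the values of f along D ∩ Q, with zeros elsewhere. Then

𝓔(f) := −⟨f, Lf⟩ = Σ_Q W(Q) Σ_{i<i′} κ(i′ − i) (f_Q(i) − f_Q(i′))².  (1)

**Births.** All particles carry a common *weight* z. For each Q, each end of its list and each i ≤ R, we attempt to place a new particle on the i-th real tuple from that end. The rate of such attempts is (W(Q)/z) Σ_{j≥i} κ(j). Thus particles are born at x at rate γ(x)/z, where γ = −L1 is the death rate.

Moves and births are carried out by steps, passing over dummies.

**Lemma 3.2:** *Let particles of weight z move independently for time τ, with births. Let ν(x) and ν′(x) be the total weight on x before and after, and suppose Eν ≤ 1 pointwise. Then:*

*(a) E[ν′ − 1 | ν] = P_τ(ν − 1). In particular, the expected weight on each tuple stays at most 1.*

*(b) E Var(⟨ν′, g⟩ | ν) ≤ z⟨g, g⟩ for every g.*

*(c) The expected number of queries is O(n²(1 + K)τ/z).*

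*Proof.* (a) The initial particles contribute P_τν. The newborn ones contribute ∫₀^τ P_s γ ds = 1 − P_τ1.

(b) Given ν, the initial particles contribute independent terms, each with variance at most its second moment. The surviving newborn particles form independent Poisson counts on the tuples. The expected total variance is therefore at most z⟨Eν′, g²⟩ ≤ z⟨g, g⟩.

(c) Since Σ_{j≥i} κ(j) ≤ 2/i, births are attempted at total rate O(n/z). Each attempt draws Q from W and takes at most |T ∩ Q| + 1 steps.

For moves, fix Q and j, and add up the steps over all starting positions. Each tuple of T ∩ Q is stepped on from at most |j| starts, and each start has at most one failed step. The total is at most (|j| + 1)|T ∩ Q|.

By (a), each position holds at most 1/z particles on average. Also Σ_j κ(j)(|j| + 1) = O(n). Births and moves together thus take O(n(1 + K)/z) steps per unit time. Now apply Lemma 3.1. ∎

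The next lemma is the reason for the exponent 2. It is a classical discrete Sobolev inequality (see, e.g., [BPS86]), which we prove in the form we need.

**Lemma 3.3:** *If φ: ℤ → ℝ vanishes outside {1, …, 2ⁿ}, then*

max φ² ≤ 9n Σ_{i<i′} κ(i′ − i)(φ(i) − φ(i′))².

*Proof.* Fix p ≥ 1. For h = 0, …, n + 1, let μ_h be the mean of φ over the interval I_h = {p + 2ʰ − 1, …, p + 2ʰ⁺¹ − 2}, which has 2ʰ points. Then μ₀ = φ(p) and μ_{n+1} = 0.

For h ≤ n, points of I_h and I_{h+1} are less than 3·2ʰ ≤ R apart. Summing over i ∈ I_h and i′ ∈ I_{h+1}, Jensen's inequality gives

(μ_h − μ_{h+1})² ≤ 2^{−2h−1} Σ (φ(i) − φ(i′))² ≤ (9/2) Σ κ(i′ − i)(φ(i) − φ(i′))².

Different values of h use different pairs. By Cauchy–Schwarz, φ(p)² ≤ (n + 1) Σ_h (μ_h − μ_{h+1})². Finally, (9/2)(n + 1) ≤ 9n. ∎

**Lemma 3.4 (Flattening):** *Let b, c, τ > 0. If 0 ≤ f ≤ b and |f| ≤ c, then the group A = {x : P_τf(x) > b/2} satisfies vis(A) < 7nc/(bτ).*

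*Proof.* Apply Lemma 3.3 to each term of (1) for the function P_τf. Whenever Q touches A, the maximum along Q exceeds b/2. Hence

(b/2)² vis(A) ≤ 9n 𝓔(P_τf).

The eigenvalues λ of −L are nonnegative, and λe^{−2λτ} ≤ 1/(2eτ). Therefore 𝓔(P_τf) ≤ ⟨f, f⟩/(2eτ) ≤ bc/(2eτ). The claim follows because 18/e < 7. ∎

**Key Observations:**

* The cost in Lemma 3.2 involves only the *mean* selection size. Rare, very large selections do no harm.
* The bound in Lemma 3.4 involves only *whether* a query touches a group. It does not matter how many tuples of the group are selected, or what surrounds them.

These two facts already give a sampler. Starting with no particles, the expected weight at time τ is 1 − P_τ1. Lemma 3.4 with f = 1 shows that at time 7num this weight is at least 1/2 outside a u-invisible group.

### 3.3 Multi-Sample Attack: Splitting

To resolve aggregates of size m/s, the attacker needs about s particles. Running all of them for the whole time would multiply the cost by s.

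By Lemma 3.4, however, spreading weight over about c tuples takes time proportional to c. We can therefore run few heavy particles for a long time, split each in two, run them for half as long, and so on. Every stage then costs the same. Section 4 shows that the errors of the stages do not build up.

### 3.4 Oblivious Packing: Defense against All Attacks

Our defense is a data-independent version of the high-level packing step of [DZDC09]. Suppose 32(n + k)2ᵗ ≤ 2ⁿ. Put each point of the cube into a set F independently with probability 16(n + k)2^{t−n}.

By the Chernoff bound, a given t-predicate query selects at most k points of F with probability at most e^{−2(n+k)}. There are at most 3ⁿ such queries. By Markov's inequality, |F| ≤ 32(n + k)2ᵗ with probability at least 1/2. So we can fix an F of at most this size in which every query with at most t predicates selects more than k points.

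*Oblivious packing* serves the union of F and the real tuples. It ranks by a fixed order of the cube that puts F first. The points of F that are not real are the dummies.

**Lemma 3.5:** *Fix a database D₀ and a group A, and let π be a uniformly random symmetry. Consider any adaptive attacker whose cost on D₀ under oblivious packing is q. Run it with the same coins on D₀ ∪ π(A). Except with probability kq·vis(A), measured under Wₜ, the two runs are identical and display no tuple of π(A).*

*Proof.* The run on D₀ is independent of π. Consider one of its queries Q.

Suppose Q has at least t predicates. Drop all but t of them. The preimage of the resulting query under π has law Wₜ, so Q meets π(A) with probability at most vis(A). If it does not, its answer is unchanged.

Otherwise Q overflows on both databases and displays the same k points of F. One of these lies in π(A) with probability at most k|A|/2ⁿ ≤ k·vis(A). If none does, the flags are unchanged too.

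A union bound over the queries finishes the proof. ∎

## 4. SPLIT-SAMPLER

### 4.1 Algorithm SPLIT-SAMPLER

The algorithm needs neither m nor any information about the groups.

```
Algorithm SPLIT-SAMPLER(W, u, η)
1: J = n + ⌈log₂(2/η)⌉;  z₀ = η²/(8(J+1));  start with no particles
2: for i = J down to 0
3:     run moves and births with weight zᵢ = 2ⁱ·z₀ for time τᵢ = 2ⁱ·7nu
4:     if i > 0, replace each particle by two of half the weight
5: return ν, where ν(x) is the total weight on tuple x
```

The estimate of an aggregate |g| is ⟨ν, g⟩.

### 4.2 Accuracy Guarantee

**Theorem 4.1:** *For every database, dummy set, ranking, workload and u > 0, SPLIT-SAMPLER issues O(n⁵(1 + K)u/η²) queries in expectation. For every g: D → [0,1] and every c ≥ max(1, |g|),*

E |⟨ν, g⟩ − |g|| ≤ ηc + 2a(D, u).

*Proof.* Let νᵢ be the weight function at the end of stage i, and let ν_{J+1} = 0. Splitting does not change the weight function, so Lemma 3.2 applies to every stage and Eνᵢ ≤ 1. There are O(n) stages, each with τᵢ/zᵢ = O(n²u/η²). Lemma 3.2(c) gives the cost.

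For the error, we follow g backward in time and cut off its peaks. Write a = a(D, u). Choose an integer h ≥ 0 with c ≤ 2ʰ < 2c, and put bᵢ = min(1, 2^{h−i}). Define g₀ = g and, for 0 ≤ i ≤ J,

g_{i+1} = min(P_{τᵢ}gᵢ, b_{i+1}),  e_{i+1} = P_{τᵢ}gᵢ − g_{i+1}.

Then 0 ≤ gᵢ ≤ bᵢ, |gᵢ| ≤ c and e_{i+1} ≥ 0.

We first bound the mass that is cut off. For i < h we have e_{i+1} = 0. For i ≥ h we have b_{i+1} = bᵢ/2. By Lemma 3.4, the support of e_{i+1} then has visibility less than 7nc/(bᵢτᵢ) = c/(2ʰu) ≤ 1/u. So it contains at most a tuples, on each of which e_{i+1} ≤ bᵢ/2. Hence

Σᵢ |e_{i+1}| ≤ a(1/2 + 1/4 + …) ≤ a.  (2)

Let ξᵢ be ⟨νᵢ, gᵢ⟩ minus its conditional expectation given the earlier stages. By Lemma 3.2(a) and the symmetry of P_τ,

⟨νᵢ − 1, gᵢ⟩ = ⟨ν_{i+1} − 1, g_{i+1}⟩ + ⟨ν_{i+1} − 1, e_{i+1}⟩ + ξᵢ.

Summing over i = 0, …, J gives

⟨ν, g⟩ − |g| = −|g_{J+1}| + Σᵢ ⟨ν_{i+1} − 1, e_{i+1}⟩ + Σᵢ ξᵢ.

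We bound the three terms on the right.

1. We have |g_{J+1}| ≤ 2ⁿ·2^{h−J−1} ≤ 2^{n−J}c ≤ ηc/2.
2. Since ν_{i+1} ≥ 0 and Eν_{i+1} ≤ 1, inequality (2) bounds the expected absolute value of the second term by 2a.
3. The ξᵢ are martingale differences. By Lemma 3.2(b), Eξᵢ² ≤ zᵢbᵢc ≤ 2z₀c². Hence E(Σᵢ ξᵢ)² ≤ 2(J + 1)z₀c² = η²c²/4, and the third term has expected absolute value at most ηc/2.

Adding the three bounds proves the theorem. ∎

The theorem has three immediate consequences.

*All search conditions at once.* Take medians over O(n) independent runs. By the Markov and Chernoff bounds, with probability 1 − 2⁻ⁿ all 3ⁿ conjunctive COUNT queries are answered within 4η·COUNT + 8a(D, u).

*Unreadable flags.* Run the algorithm with T in place of D. Since a(T, u) ≤ a(D, u) + r, a COUNT over the real tuples has expected error at most η·COUNT + 2a(D, u) + 4r.

*User workloads.* Let W be the workload of bona fide users, and suppose their queries select O(k) tuples on average. Suppose also that they touch every group of more than a real tuples at least once per u queries on average. Then an attacker who knows W estimates any COUNT within η·COUNT + 2a at cost O(n⁵ku/η²).

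### 4.3 Drawing Many Samples

**Theorem 4.2:** *For every database, dummy set, ranking and workload, an attacker given any u ≥ U(D, β) can draw a (β, 4η)-sample with O(n⁵(1 + K)u/η²) queries in expectation.*

*Proof.* Put H = ⌈log₂(1/(ηβ))⌉ and τ = 7nuH/(ηβ). The attacker proceeds as follows.

1. Run SPLIT-SAMPLER(W, u, η) to obtain ν.
2. On each x, independently place a Poisson number of particles of weight 1/β, with mean βν(x).
3. Run moves and births for time Hτ, and output the positions of the particles.

Since H = O(n), Lemma 3.2(c) gives the cost. Given ν, the output multiplicities are independent Poisson variables with means βρ(x). By Lemma 3.2(a),

ρ(x) − 1 = ⟨ν − 1, P_{Hτ}1ₓ⟩,

where 1ₓ is the indicator of x.

Fix x. Define f₀ = 1ₓ and f_{i+1} = min(P_τfᵢ, 2^{−i−1}) for i < H. Let Aᵢ be the set on which this truncation lowers the value. By Lemma 3.4,

vis(Aᵢ) < 7n·2ⁱ/τ = ηβ2ⁱ/(Hu).

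Since u ≥ U(D, β), we get min(1, β|Aᵢ|) < ηβ2ⁱ/H < 1. So |Aᵢ| < η2ⁱ/H, and the truncation removes mass at most η/(2H). Consequently P_{Hτ}1ₓ = f_H + e, with e ≥ 0 and |e| ≤ η/2.

Every group of at least 1/β real tuples has visibility at least 1/u, so a(D, u) < 1/β. Apply Theorem 4.1 with g = 2ᴴf_H and c = 2ᴴ. This gives

E|⟨ν − 1, f_H⟩| ≤ η + 2·2⁻ᴴ/β ≤ 3η.

Also E|⟨ν − 1, e⟩| ≤ 2|e| ≤ η. Thus E|ρ(x) − 1| ≤ 4η. ∎

### 4.4 Privacy Guarantee and Optimality

**Theorem 4.3:** *Let D have m ≤ 2ⁿ/4 tuples, and let 32(n + k) ≤ r ≤ 2ⁿ. Let t be the largest integer with 32(n + k)2ᵗ ≤ r. Measure visibility under Wₜ, and put*

a = a(D, u),  U = U(D, β),  G = n⁵(n + k)(1 + m/r)/η².

*(a) On every relative of D, against any r dummies and any ranking, O(Gu) queries suffice to estimate any COUNT with expected error at most η·COUNT + 4a. Likewise, O(GU) queries suffice for a (β, 4η)-sample.*

*(b) Oblivious packing uses at most r dummies. Under it, every attacker of cost at most u/(4k) has expected error at least a/4 for COUNT(∗) on some relative of D. It also has such an error, on some relative, for a selection (not necessarily conjunctive) of at most a tuples.*

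*(c) Under oblivious packing, every algorithm that draws a (β, 1/2)-sample from each relative of D costs at least U/(4k) on one of them.*

*Proof.* (a) A relative has at most m tuples, so K ≤ (m + r)/2ᵗ ≤ 64(n + k)(1 + m/r).

Any group in a relative is the union of a subset of D and the image of a subset of D under a symmetry. Visibility under Wₜ is monotone and invariant under symmetries. If the group is u-invisible then so are both parts, so it has at most 2a tuples. For an arbitrary group, one part contains at least half of it. Hence U(·, β) is at most 2U on every relative. Now apply Theorems 4.1 and 4.2.

(b) Let A ⊆ D be u-invisible with |A| = a, and let D₀ = D ∖ A. Let π be a random symmetry. By Lemma 3.5, the runs on D₀ and D₀ ∪ π(A) coincide except with probability 1/4.

The two values of COUNT(∗) differ by δ = |π(A) ∖ D₀|. So do the two counts of the selection π(A), which are both at most a. We have δ ≤ a and Eδ ≥ a(1 − m/2ⁿ) ≥ 3a/4.

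When the runs coincide, the two errors add up to at least δ. The expected sum of the errors is therefore at least 3a/4 − a/4 = a/2. So for some π, one of the two databases has expected error at least a/4.

(c) Let A attain the maximum defining U, and put y = β|A|. Run the sampler on (D ∖ A) ∪ π(A). Let Y be the mean of min(ρ, 1) over π(A). Then 0 ≤ Y ≤ 1 and EY ≥ 1/2.

By concavity, the sample contains a tuple of π(A) with probability at least

E[1 − e^{−yY}] ≥ (1 − e^{−y})·EY ≥ min(1, y)/4.

Such a tuple must have been displayed. If q is the cost on D ∖ A, Lemma 3.5 gives kq·vis(A) ≥ min(1, y)/4. Thus q ≥ U/(4k). ∎

### 4.5 Number of Inserted Dummy Tuples

These results can also be read as bounds on the size of the served table. Suppose the owner wants an additive uncertainty of order a.

* If some group of a real tuples is u-invisible under Wₜ, then 32(n + k)2ᵗ dummies suffice against u/(4k) queries, in the sense of Theorem 4.3(b).
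* If no such group exists, then every served table of at most 2ᵗ tuples yields error at most η·COUNT + 2a to O(n⁵u/η²) queries.

## 5. CASE STUDIES

Throughout this section, visibility is measured under Wₜ.

**Scattered data.** Suppose no t-predicate query selects more than ℓ real tuples. For each choice of t attributes, a group A then meets at least |A|/ℓ of the 2ᵗ queries. So vis(A) ≥ |A|/(ℓ2ᵗ), and a(D, u) < ℓ2ᵗ/u. A uniformly random database with m ≤ 2ᵗ has ℓ = O(n) with high probability. As in Example 1, the delay is at most linear in the size of the served table, up to factors polynomial in n.

**Clustered data.** A subcube with d free attributes, as in Example 2, has visibility V(d) = 2⁻ᵗ·E[2^Z]. Here Z is the number of its free attributes among t random attributes. Jensen's inequality and Hoeffding's comparison with sampling with replacement [Hoe63] give

2^{−t(1−d/n)}  ≤  V(d)  ≤  ((1 + d/n)/2)ᵗ.

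No group of the same size is harder to find. This follows from a classical argument about traces [Fra83].

**Proposition 5.1:** *Every group of at least 2ᵈ tuples has visibility at least V(d). For m ≥ 2ᵈ, the largest value of U(D, 2⁻ᵈ) over databases of size m lies between 1/V(d) and 2/V(d).*

*Proof.* The quantity 2ᵗ·vis(A) is the expected size of the projection of A onto a random t-set S of attributes. Down-shifting turns A into a down-closed family of sets of the same size without enlarging any projection [Fra83]. For such a family, the expected projection size is the sum of Pr[B ⊆ S] over its members B.

This probability does not increase with |B|. It therefore suffices to show, for each j ≤ d, that at least Σ_{i≤j} C(d, i) members have size at most j.

By the Kruskal–Katona theorem [Kru63, Kat68], a down-closed family with at least C(d, j) members of size j has at least C(d, i) members of each size i ≤ j. This settles the case in which level j has at least C(d, j) members. Otherwise, the same theorem shows that each level i > j has at most C(d, i) members. The claim then follows because the total is at least 2ᵈ.

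For the second statement, a subcube of dimension d is a union of 2^{d−j} subcubes of dimension j. Hence V(j) ≥ 2^{j−d}V(d) for j ≤ d. It follows that vis(A) ≥ min(1, 2⁻ᵈ|A|)·V(d)/2 for every A. A database containing a subcube of dimension d gives the lower bound. ∎

This quantifies the gain of multi-sample attacks over single-sample attacks anticipated in [DZDC09]. Take n = 2t with t even, m = 2ᵗ and r = 32(n + k)m, and ignore factors polynomial in n and k. The owner of a suitable database can force one sample to cost (4/3)ᵗ > m^{0.41} queries. Yet √m samples cost at most m^{3/4} queries on every database, which is m^{1/4} per sample.

**COUNTER-SAMPLER.** The algorithm of [DZDC09] combines packing with dummies placed next to the real tuples. Theorem 4.3(a) applies to its output for every parameter setting. In the sense of that theorem, the data-dependent step improves on oblivious packing by at most a factor O(kG) in queries and a constant factor in additive error.

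## 6. RELATED WORK

Samplers for hidden databases were introduced in [DDM07], and unbiased estimators of COUNT and SUM in [DJJ+10]. Both drill down from broad queries to narrow ones. Crawling the whole table was analyzed in [SZTJ12]. On the defense side, [DZDC09] proposed dummy insertion and [JZMD11] proposed randomized generalization. We know of no earlier attack that is matched by a defense on each individual database. Bar-Yossef and Gurevich [BG06] sample a search engine using a pool of queries, including by a walk that alternates between documents and queries. Our walk shares this alternation, but it moves through overflowing queries instead of discarding them.

The closest theoretical work estimates the size of a set from emptiness queries, a problem studied by Stockmeyer [Sto85]. For subcube queries, Ron and Tsur [RT16] obtain O(min{mn, 2ⁿ/m}) queries at constant accuracy. For m = 2^{αn} and no dummies, Theorem 4.1 and Proposition 5.1 give poly(n)·2^{α(1−α)n}, and less when the groups are more visible. Their lower bound for interval queries hides a dense block behind evenly spaced points, and Lemma 3.5 follows that idea. Other reductions from counting to detection use richer queries or a special problem structure [DL18].

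Several of our tools are classical. Splitting particles goes back to [KH51] and was analyzed for search trees in [AV94]. Flattening a function by an energy inequality is in the spirit of Nash [Nas58]. The packing set is an ε-net [HW87]. The new ingredient is the use of inverse-square jumps inside selections, which turns the probability of touching a group into a bound on the cost of counting it.

## 7. FINAL REMARKS

In the model studied here, dummy tuples protect aggregates only by adding their own count as noise or by making a large group hard to find. Oblivious packing achieves the second effect as well as any defense, up to the factors in Theorem 4.3.

The results have the following limits.

* The factor n⁵ is large, so SPLIT-SAMPLER is not offered as a practical attack.
* The bounds differ by a factor of about m/r when the dummies are far fewer than the real tuples.
* The term η·COUNT is not shown to be optimal. For COUNT(∗) itself, the bounds match only when a ≥ m/poly(n).
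* The defense requires control of the ranking and an attacker who does not know the position of the protected group.

Closing the gap for very small dummy budgets, and finding the matching defense for categorical attributes with unequal domains, are open problems.
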